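# Sharp Sample Complexity of Offset Inference from a Single Noisy Trajectory of a Contractive Gaussian System

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many noisy state observations are needed to infer the offset of an $n$-dimensional affine system, in the worst case over system matrices with $\|A\|\le1$. The initial state and the noises are centered isotropic Gaussian with known variances. For an $N(0,\sigma_a^2I)$ offset in large dimension, accuracy $\phi$ requires, and is attained with, $(1+o(1))\kappa\sigma_a^2\sigma_p^2n^3/\phi^4$ observations, where $\sigma_p^2$ is the process-noise variance. The explicit constant $\kappa$ equals one exactly when the observation-noise variance is at most $\sigma_p^2/8$. For a bounded offset, we obtain the sharp constant in every dimension. Both results hold beyond an explicit minimum trajectory length. On the same class, the system matrix needs only $\tilde O(n/\phi^2)$ observations, so the offset is the bottleneck of model inference.

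**Index Terms**—Affine systems, minimax lower bound, observation noise, sample complexity.

## I. Introduction

A controller that predicts with an affine model needs both the system matrix $A$ and the offset $a$. The offset represents a constant load, such as a road slope or a steady wind. Mao, Hovakimyan, Voulgaris and Sha [1] infer both from one noisy trajectory of length $T$, without assuming a stability margin. Their Theorem 2 bounds the offset error by a noise term plus the matrix error times a factor measuring the time-averaged state. They then choose the number of observations from the matrix problem alone [1, Sec. V-B]. Near $A=I$, however, that factor grows linearly in $T$. We ask how far the offset guarantee can be improved by any procedure. Two lines of earlier work bear on this question.

*Finite-time matrix inference* is well developed for exact state observations. Near-optimal upper bounds appear in [2], [3], lower bounds in [4], and bounds at the central-limit scale in [5]. With observation noise, least squares is biased, and the classical remedies are instrumental variables and bias compensation [6]. Zhang et al. [7] prove $\tilde O(\sqrt{n/T})$ error bounds for both under a stability margin. These results do not treat an unknown offset.

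*Asymptotic intercept inference* is the closest work. Fei [8] and Liu and Liu [9] study least squares for an exactly observed scalar autoregression whose root approaches one. At the root $1-c/\sqrt T$, the intercept error has order $T^{-1/4}$ [9, Thm. 4]. Maximizing the limit variance there over $c$ gives the constant of our Theorem 2 for $n=1$. Thus the exponent and the critical root were known for scalar least squares. Those limit laws concern one estimator along prescribed parameter sequences. They give no minimax bound and do not address dimension or observation noise.

For contractions with isotropic Gaussian noise of known variances, and beyond the minimum length in Section IV, our contributions are as follows.

- We prove a lower bound for all estimators and construct an estimator that matches it within a factor $1+\varepsilon$.
- For the random offset of [1], taken Gaussian and in large dimension, we find the sample complexity $\kappa\sigma_a^2\sigma_p^2n^3/\phi^4$. Observation noise has no first-order cost if and only if its variance is at most $\sigma_p^2/8$.
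- For a bounded offset, we find the sharp constant uniformly in the dimension and in the failure probability $\delta\le1/2$.

Section II formulates the problem, and Section III gives the estimator. Section IV states two general error bounds, from which Section V derives the sample complexities. Section VI concludes. The proofs are in the appendices, and none uses a bound from [1].

## II. Preliminaries

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. We write $(u;v)$ for a stacked vector. Time indices start at zero.

### B. Problem Formulation

We observe $r_0,\dots,r_T$, with $T\ge3$, from
$$x_{t+1}=Ax_t+a+f_t,\qquad r_t=x_t+w_t,\qquad x_t\in\mathbb R^n. \tag{1}$$

**Assumption 1.** The matrix $A$ is unknown and $\|A\|\le1$. The vectors $x_0\sim N(0,\sigma_i^2I)$, $f_t\sim N(0,\sigma_p^2I)$ and $w_t\sim N(0,\sigma_o^2I)$ are independent. Their variances are known, and $\sigma_p>0$.

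We consider two offset models.

- **Random offset:** $a\sim N(0,\sigma_a^2I)$, independently of everything else, with $\sigma_a>0$ known. This is the centered Gaussian case of [1, Assumption 1-1)].
- **Bounded offset:** $a$ is any vector with $\|a\|\le\alpha$, with $\alpha$ known.

An estimator $\hat a$ is *$(\phi,\delta)$-PAC* if $\mathbf P(\|\hat a-a\|>\phi)\le\delta$ for all admissible parameters. In the first model, this probability includes the draw of $a$.

Throughout, $0<\delta\le1/2$ and
$$d=n+\ln(1/\delta),\qquad s=\sigma_o/\sigma_p .$$
From now on we choose units so that $\sigma_p=1$. The letter $C$ denotes constants depending only on $s$ and $\sigma_i$. The observations satisfy
$$r_{t+1}=Ar_t+a+h_t,\qquad h_t=f_t+w_{t+1}-Aw_t. \tag{2}$$

**Remark 1 (Sensor Mean).** In [1], $w_t$ may have mean $\mu\mathbf 1$. A known $\mu$ can be subtracted. An unknown $\mu$ rules out consistent offset inference when $r_0$ is noisy: at $A=0$, all later observations depend only on $a+\mu\mathbf 1$.

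## III. Offset Inference Procedure

The procedure takes a bound $\alpha$ and a tolerance $\eta\in(0,1/2]$. For the random offset, we set $\alpha=2\sigma_a\sqrt n$. If any step is undefined, the output is zero.

### A. Pilot Estimate

Let $z_t=(r_t;1)$, $V_l=\sum_{t<l}z_tz_t^\top$ and $I_0=\mathrm{diag}(I_n,0)$. We start from bias-compensated least squares [6], [7]:
$$[\tilde A,\tilde a]=\Big(\sum_{t<T}r_{t+1}z_t^\top\Big)(V_T-s^2TI_0)^{-1}. \tag{3}$$
Let $\tilde H\in\mathbb R^{n\times T}$ have columns $r_{t+1}-\tilde Ar_t-\tilde a$.

### B. Corrected Transient Average

Put $m=\lceil(1-\eta)T\rceil$. For a time scale $\tau\ge2$, write $\gamma=1-1/\tau$ and define $\lambda_\tau\in\mathbb R^T$ and $K_\tau\in\mathbb R^{T\times T}$ by
$$[\lambda_\tau]_t=\gamma^t/\tau,\qquad [K_\tau]_{jt}=\gamma^{j-t}\,\mathbf 1\{t<j,\ t<m\}.$$
Set
$$\check a_\tau=\tilde a+\tilde H\lambda_\tau,\qquad \hat W_\tau=\tfrac1m\tilde HK_\tau\tilde H^\top+\gamma s^2\tilde A. \tag{4}$$
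For a square matrix $B$, let
$$P_B=\big(I+\eta^{-2}(I-B)(I-B)^\top\big)^{-1}.$$
This is an approximate projection onto the directions that $B^\top$ nearly fixes. With $\tau_0=\lceil\sqrt T/\alpha\rceil$, the estimator is
$$\hat p=P_{\tilde A}\check a_{\tau_0},\qquad \hat\tau=\Big\lceil\frac{\sqrt T}{\|\hat p\|+\eta\alpha}\Big\rceil,\qquad \hat a=\check a_{\hat\tau}-\hat W_{\hat\tau}\hat p. \tag{5}$$

**Remark 2 (Design).** The average $\check a_\tau$ emphasizes the first $\tau$ steps, before the state has drifted far. The pilot error contributes about $W_\tau a$ to it, where
$$W_\tau=\gamma(A-\tilde A)(I-\gamma A)^{-1}.$$
The same matrix appears in the discounted autocovariance of the residuals, so $\hat W_\tau$ can estimate it from the whole trajectory. Filtering at an intermediate time scale is related to the instruments of Phillips and Magdalinos [10].

## IV. Sample Complexity

### A. Notation for the Bounds

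For $1\le k\le n$, define
$$\Sigma_k=\mathrm{diag}\big(I_k,(1+4s^2)I_{n-k}\big),\qquad \Sigma_A=I+s^2(I-A)(I-A)^\top,$$
and let $\xi_k\sim N(0,\Sigma_k)$. The minimum trajectory length is expressed by requiring that
$$\varrho=\Big(\alpha+\frac d\alpha\Big)\frac{\ln^3T}{\sqrt T}$$
be small.

### B. Derived Error Bounds

The hard systems have $k$ modes near $+1$ and $n-k$ modes near $-1$.

**Proposition 1.** Let $1\le k\le n$, $0<\eta\le1/16$, $\tau\ge\eta^{-4}$ and $T\ge\eta^{-4}\tau d$. Let $a\sim N(a_0,\sigma^2I)$ with $\sigma^2\ge1/(\eta\tau)$. Suppose that its first $k$ coordinates $a'$ satisfy
$$\mathbf P\big(\|a'\|<(1-2\eta)\sqrt T/\tau\big)\le8\eta .$$
Independently, draw $\Gamma\in\mathbb R^{n\times k}$ with i.i.d. $N(0,1/(\eta\tau T))$ entries, and set
$$A=(1-1/\tau)\,\mathrm{diag}(I_k,-I_{n-k})+[\Gamma,0].$$
Then $\mathbf P(\|A\|\ge1)\le8\eta\delta$. With the initial state and noises of Assumption 1, every estimator satisfies, for all $\phi>0$,
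$$\mathbf P(\|\hat a-a\|>\phi)\ge(1-C\eta)\,\mathbf P\big(\|\xi_k\|>(1+C\eta)\phi\sqrt\tau\big). \tag{6}$$

*Proof:* See Appendix B.

**Proposition 2.** For each $\eta\in(0,1/2]$ there are $c_\eta,C_\eta>0$, depending only on $\eta,s,\sigma_i$, with the following property. Suppose that Assumption 1 holds, $a$ is fixed with $\|a\|\le\alpha$, and $\varrho\le c_\eta$. Then there is a vector $\xi_A\sim N(0,\Sigma_A)$ such that, with probability at least $1-\delta/T$, the estimators (3) and (5) satisfy
$$\|\tilde A-A\|\le C_\eta\sqrt{d\ln T/T}, \tag{7}$$
$$T^{1/4}\|\hat a-a\|\le\big(\|P_Aa\|+C\eta\alpha\big)^{1/2}\|\xi_A\|+\eta\sqrt{\alpha d}. \tag{8}$$

*Proof:* See Appendix C.

## V. Sample-Complexity Bounds

### A. Random Offset

Define
$$\kappa=\max_{0\le\theta\le1}\theta\big(1+4s^2(1-\theta)\big)^2=\begin{cases}1,& s^2\le1/8,\\[1mm] \dfrac{(1+4s^2)^3}{27s^2},& s^2>1/8.\end{cases} \tag{9}$$
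The maximizer is $\theta_*=1$ in the first case and $\theta_*=(1+4s^2)/(12s^2)>1/3$ in the second.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there are $c,\eta>0$, depending only on $\varepsilon,s,\sigma_i$, such that the following holds. Consider the random offset under Assumption 1, with $\varrho\le c$ and $\ln(1/\delta)\le cn$.

1. If $T\le(1-\varepsilon)\kappa\sigma_a^2n^3/\phi^4$, no estimator is $(\phi,\delta)$-PAC, even on the class $\|A\|<1$.
2. If $T\ge(1+\varepsilon)\kappa\sigma_a^2n^3/\phi^4$, the estimator (5) is $(\phi,\delta)$-PAC.

*Proof:* See Appendix D.

**Remark 3 (Noise Threshold).** In (9), $\theta$ is the fraction of modes near $+1$. These modes turn the offset into a large displacement, whose effect can be imitated by a small change of $A$. Modes near $-1$ do not do this, but they raise the long-run variance of $h_t$ from $1$ to $1+4s^2$. Including them makes the problem harder only when $s^2>1/8$. For example, $\kappa=2$ at $s^2=1/2$, and $\kappa=125/27$ at $s^2=1$.

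### B. Bounded Offset

Define $q(\delta)$ by $\mathbf P(\|\xi_1\|>q(\delta))=\delta$. It has order $\sqrt d$.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there are $c,\eta>0$, depending only on $\varepsilon,s,\sigma_i$, such that the following holds for all $n\ge1$. Consider the bounded offset under Assumption 1, with $\varrho\le c$.

1. If $T\le(1-\varepsilon)\alpha^2q(\delta)^4/\phi^4$, no estimator is $(\phi,\delta)$-PAC, even on the class $\|A\|<1$.
2. If $T\ge(1+\varepsilon)\alpha^2q(\delta)^4/\phi^4$, the estimator (5) is $(\phi,\delta)$-PAC.

*Proof:* See Appendix E.

For fixed $\alpha$, the offset therefore needs order $(d/\phi^2)^2$ observations. By (7), the matrix needs only $\tilde O(d/\phi^2)$.

**Remark 4 (Scope).** Since $\delta\le1/2$, the condition $\ln(1/\delta)\le cn$ in Theorem 1 requires $n$ to be large. For fixed $\sigma_a$, the condition $\varrho\le c$ there asks that $T$ exceed a constant multiple of $n\ln^6T$. Both theorems are worst-case statements. The hard matrices have stability margin of order $\alpha/\sqrt T$, so faster rates for one fixed stable matrix are not excluded.

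## VI. Conclusion

For contractive Gaussian systems with known variances, the offset guarantee of [1] can be improved to a uniform error of order $T^{-1/4}$. Neither this order nor the constants in Theorems 1 and 2 can be improved further. The lower bounds carry over to any larger model class. We have not proved matching upper bounds for explosive matrices or unknown variances.

## Appendix A: Auxiliary Lemmas

We use Gaussian concentration and isoperimetry [11] freely.

**Lemma 1.** Let $X,Y$ be jointly Gaussian centered matrices with $n$ rows. Suppose that $X^\top u$ and $Y^\top u$ have covariance $\preceq CI$ for every unit vector $u$. For deterministic $\ell,L$ and $\Lambda\ge n$, with probability at least $1-e^{-4\Lambda}$,
$$\|X\ell\|\le C\|\ell\|\sqrt\Lambda,\qquad \|XLY^\top-\mathbf E\,XLY^\top\|\le C\big(\|L\|_F\sqrt\Lambda+\|L\|\Lambda\big).$$

*Proof:* The first bound is Gaussian concentration. For unit $u,v$, the variable $u^\top XLY^\top v$ is a quadratic form in a standard Gaussian vector. Its matrix has Frobenius and spectral norms at most $C\|L\|_F$ and $C\|L\|$. Apply the Hanson–Wright inequality [12] on a pair of $1/4$-nets of size at most $9^n$. ∎

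**Lemma 2** ([13, Thm. 1], applied on a $1/2$-net). Let $u_t$ be predictable, and let $g_t\in\mathbb R^n$ be adapted and conditionally $N(0,\sigma^2I)$ given the past. Put $Q=I+\sum_tu_tu_t^\top$. For $\Lambda\ge n$, with probability at least $1-e^{-4\Lambda}$,
$$\Big\|\sum_tg_tu_t^\top Q^{-1/2}\Big\|^2\le C\sigma^2(\Lambda+\ln\det Q).$$

**Lemma 3.** Let $g_0,\dots,g_T$ be i.i.d. $N(0,\Sigma)$. For $t<T$, let $\omega_t$ be a real function of $g_0,\dots,g_{t-1}$. For each deterministic $\nu>0$ there is $\xi\sim N(0,\Sigma)$ such that, on $\{\|\omega\|\le\nu\}$,
$$\sum_{t<T}\omega_tg_t=\nu\xi-(\nu^2-\|\omega\|^2)^{1/2}g_T .$$

*Proof:* We use the standard device of completing the quadratic variation. Put $\omega_t'=\omega_t\mathbf 1\{\sum_{j\le t}\omega_j^2\le\nu^2\}$ for $t<T$, and choose $\omega_T'\ge0$ so that $\sum_{t\le T}\omega_t'^2=\nu^2$. These weights are bounded and predictable. Successive conditioning gives
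$$\mathbf E\exp\Big(u^\top\sum_{t\le T}\omega_t'g_t-\tfrac12\nu^2u^\top\Sigma u\Big)=1$$
for every $u$. Take $\xi=\nu^{-1}\sum_{t\le T}\omega'_tg_t$. ∎

**Lemma 4.** For $\delta\le1/2$, we have $\sqrt d/C\le q(\delta)\le C\sqrt d$. For $0<\delta_1\le\delta_2\le3/4$,
$$0\le q(\delta_1)-q(\delta_2)\le C\ln(\delta_2/\delta_1).$$

*Proof:* The upper bound on $q$ is concentration. For the lower bound, compare $\|\xi_1\|$ with the norm of a standard Gaussian vector and with one coordinate. Let $\bar\Phi$ be the standard normal tail. Isoperimetry gives
$$q(\delta_1)-q(\delta_2)\le\|\Sigma_1\|^{1/2}\big(\bar\Phi^{-1}(\delta_1)-\bar\Phi^{-1}(\delta_2)\big).$$
Finally, $-(\ln\bar\Phi)'\ge1/3$ wherever $\bar\Phi\le3/4$. ∎

## Appendix B: Proof of Proposition 1

An $n\times k$ standard Gaussian matrix $X$ has $\mathbf E\|X\|\le2\sqrt n\le\frac12\sqrt{d/\eta}$. Hence
$$\mathbf P\big(\|X\|>\sqrt{d/\eta}\big)\le e^{-d/(8\eta)}\le8\eta\delta. \tag{10}$$
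Since $T\ge\eta^{-4}\tau d$, we have $\|\Gamma\|\le\eta/\tau$, and so $\|A\|<1$, except with this probability.

*The posterior.* Write $\gamma=1-1/\tau$. A prime denotes the first $k$ coordinates of a vector or the leading $k\times k$ block of a matrix. Reveal $x_0$ and the whole path $(x'_t)$ to the estimator, which can only help it. With $\Gamma_i$ the $i$th row of $\Gamma$,
$$x_{t+1,i}-\gamma x_{t,i}=a_i+\Gamma_ix_t'+f_{t,i}\qquad(i\le k),$$
$$r_{t+1,i}+\gamma r_{t,i}=a_i+\Gamma_ix_t'+f_{t,i}+w_{t+1,i}+\gamma w_{t,i}\qquad(i>k).$$
The observations $r_t'$ carry no further information.

Let $S$ be the $T\times T$ lower shift. After subtracting the known term $\gamma w_{0,i}$, the noise vectors in the second line have covariance
$$\Omega=I+s^2(I+\gamma S)(I+\gamma S)^\top .$$
They are independent of one another and of $(x'_t)$. Put $\Omega_i=I$ for $i\le k$ and $\Omega_i=\Omega$ otherwise.

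The likelihood thus factors into Gaussian regression likelihoods for the rows $(a_i,\Gamma_i)$. Under the posterior, the $a_i$ are independent Gaussians. By the Schur complement formula, their inverse variances are
$$J_i=\min_{v\in\mathbb R^k}\big\{\sigma^{-2}+\eta\tau T\|v\|^2+y^\top\Omega_i^{-1}y\big\},\qquad y_t=1-v^\top x_t'\quad(0\le t<T). \tag{11}$$

*A trial vector.* Condition on parameters with $\|\Gamma\|\le\eta/\tau$ and $\|a'\|\ge(1-2\eta)\sqrt T/\tau$. These have probability at least $1-C\eta$. Since $\|I-A'\|\le(1+\eta)/\tau$, the equilibrium $\bar x=(I-A')^{-1}a'$ satisfies $\|\bar x\|\ge(1-3\eta)\sqrt T$.

Evaluate (11) at $v=\bar x/\|\bar x\|^2$. This choice may depend on the parameters because (11) is a pointwise minimum. We have $T\|v\|^2\le1+C\eta$, so the first two terms in (11) sum to at most $C\eta\tau$. Also,
$$y_t=v^\top(\bar x-x_t'),\qquad \bar x-x'_{t+1}=A'(\bar x-x'_t)-f_t',$$
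where $\|A'\|\le\rho:=1-(1-\eta)/\tau$. Summing the squared means and the variances gives
$$\mathbf E\|y\|^2\le\frac{\|v\|^2(\|\bar x\|^2+\sigma_i^2+T)}{1-\rho^2}\le(1+C\eta)\tau. \tag{12}$$
As a function of the standardized Gaussian inputs, $\|y\|$ has Lipschitz constant at most $C\|v\|/(1-\rho)$. Its variance is therefore at most $C\tau^2/T\le C\eta^4\tau$.

Next,
$$y_{t+1}-\gamma y_t=v^\top\Gamma'(\bar x-x_t')-v^\top f_t' .$$
The first inequality in (12) also holds with $\Gamma'^\top v$ in place of $v$. It follows that $\mathbf E\|y-\gamma Sy\|^2\le C$. By the Chebyshev and Markov inequalities, with probability at least $1-C\eta$,
$$\|y\|\le(1+C\eta)\sqrt\tau,\qquad \|y-\gamma Sy\|\le\eta\sqrt\tau. \tag{13}$$

*The rows $i>k$.* We have
$$y^\top\Omega^{-1}y=\min\{\|u_1\|^2+\|u_2\|^2:\ u_1+s(I+\gamma S)u_2=y\}.$$
A feasible pair is
$$u_1=\frac{y+2s^2(y-\gamma Sy)}{1+4s^2},\qquad u_2=\frac{2sy}{1+4s^2}.$$
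Therefore
$$(y^\top\Omega^{-1}y)^{1/2}\le\frac{\|y\|}{\sqrt{1+4s^2}}+\frac12\|y-\gamma Sy\|.$$

Together with (11) and (13), this shows that the event
$$\mathrm{diag}(1/J_i)\succeq\frac{\Sigma_k}{(1+C\eta)\tau}$$
has probability at least $1-C\eta$. This event depends only on the revealed data. By Anderson's inequality [14], among balls of a given radius, a Gaussian law gives most mass to the one centered at its mean. Applying this to the posterior and averaging proves (6). ∎

## Appendix C: Proof of Proposition 2

In this appendix, $\lesssim$ and $O(\cdot)$ hide constants depending on $\eta,s,\sigma_i$. Put
$$\bar\tau=\sqrt T/\alpha,\qquad \Lambda=d\ln T,\qquad \zeta=\sqrt{\bar\tau\Lambda/T}.$$
Then
$$\varrho=\Big(\frac1{\bar\tau}+\frac{\bar\tau d}T\Big)\ln^3T,\qquad \alpha\zeta=\sqrt{\Lambda/\bar\tau},\qquad \sqrt{\Lambda/T}=\zeta/\sqrt{\bar\tau}.$$
Taking $c_\eta$ small makes $\zeta$, $1/\bar\tau$ and $1/T$ as small as needed. Let $\mathcal T$ be the set of integers in $[\bar\tau/3,\,2\bar\tau/\eta]$.

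We use $O(T)$ concentration bounds, each failing with probability at most $e^{-4\Lambda}\le\delta T^{-4}$. They all hold with probability at least $1-\delta/T$, and we work on that event. In particular, $x_0$ and all noise vectors have norm $O(\sqrt\Lambda)$. All regressors are then polynomially bounded in $T$, so every log-determinant in Lemma 2 is $O(\Lambda)$.

Lemma 2 is applied to two noise sequences. For $\iota_t=f_{t-1}+w_t$, we use the natural filtration of the system. For $w_t$, we use the filtration generated by the whole state path and $w_0,\dots,w_t$.

Let $H$ and $Z$ have columns $h_t$ and $z_t$ for $t<T$, and write
$$D=A-\tilde A,\qquad b=a-\tilde a,\qquad \Delta=\tilde H-H=[D,b]Z.$$

### Step 1: The pilot estimate

Let $l\in\{m,T\}$, $u\in\mathbb R^n$ and $u_0\in\mathbb R$. For $t\ge1$,
$$u^\top r_t+u_0=\chi_t+u^\top\iota_t,\qquad \chi_t=\pi^\top(x_{t-1};1),\quad \pi=(A^\top u;\,u^\top a+u_0).$$
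Lemmas 1 and 2 give, for all $(u,u_0)$ and with sums over $1\le t<l$,
$$\sum(u^\top\iota_t)^2\ge\big((1+s^2)l-O(\sqrt{T\Lambda})\big)\|u\|^2,$$
$$2\Big|\sum\chi_tu^\top\iota_t\Big|\le\tfrac14\Big(\|\pi\|^2+\sum\chi_t^2\Big)+O(\Lambda)\|u\|^2.$$
Moreover, $\|\pi\|^2\le2(u^\top r_0+u_0)^2+O(\alpha^2+\Lambda)\|u\|^2$, and $\alpha^2=T/\bar\tau^2$. Adding the term $t=0$ yields
$$\sum_{t<l}(u^\top r_t+u_0)^2\ge\tfrac12(u^\top r_0+u_0)^2+(s^2+\tfrac12)\,l\,\|u\|^2.$$
Since $\|r_0\|^2\lesssim\Lambda$, we obtain
$$V_l\succeq(s^2+\tfrac12)lI_0,\qquad V_l\succeq\tfrac14I,\qquad V_l-s^2lI_0\succeq\frac{V_l}{1+2s^2}. \tag{14}$$

Define $N_l=\sum_{t<l}h_tz_t^\top+s^2l[A,0]$. Then
$$N_l=\sum_{t<l}\iota_{t+1}z_t^\top-A\sum_{t<l}w_t(x_t;1)^\top-A\Big[\sum_{t<l}w_tw_t^\top-s^2lI,\ 0\Big].$$
By Lemma 1 and (14),
$$\sum_{t<l}(x_t;1)(x_t;1)^\top\preceq2V_l+O(T)I_0\preceq O(1)V_l.$$
Apply Lemma 2 to the first two terms of $N_l$ and Lemma 1 to the third. Using (14), we get
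$$\|N_lV_l^{-1/2}\|\lesssim\sqrt\Lambda. \tag{15}$$
Because $[D,b]=-N_T(V_T-s^2TI_0)^{-1}$, it follows that
$$\|\Delta\|=\|[D,b]V_T^{1/2}\|\lesssim\sqrt\Lambda,\qquad \|D\|\lesssim\sqrt{\Lambda/T},\qquad \|b\|\lesssim\sqrt\Lambda. \tag{16}$$
This proves (7).

### Step 2: Expansions at a fixed time scale

Fix $\tau\in\mathcal T$ and drop it from the subscripts. Let
$$W=\gamma D(I-\gamma A)^{-1},\qquad U=\tfrac1m\big(HKH^\top-\mathbf E\,HKH^\top\big).$$
Geometric sums give
$$\|\lambda\|^2\le\frac1{2\tau-1},\qquad \|K\|\le\tau,\qquad \|K\|_F^2\le\frac{m\tau}2. \tag{17}$$
Lemma 1, with $L=I,K,KK^\top,K^\top K$, yields
$$\|H\lambda\|\lesssim\alpha\zeta,\quad \|H\|\lesssim\sqrt T,\quad \|U\|\lesssim\zeta,\quad \|HK\|+\|KH^\top\|\lesssim\sqrt{\bar\tau T}. \tag{18}$$
We claim that
$$\|W\|\lesssim\zeta,\qquad \hat W=W+U+O(\zeta^2),\qquad \check a=a+H\lambda+Wa+O(\alpha\zeta^2). \tag{19}$$

For $-1\le t<m$, let $\sum_j$ run over $t<j<T$. Telescoping (2) gives
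$$(I-\gamma A)\sum_j\gamma^{j-t}r_j=\gamma r_{t+1}-\gamma^{T-t}r_T+\gamma\sum_j\gamma^{j-t}(a+h_j).$$
Put $\beta=\gamma\tau(Wa+b)$. The columns $\Delta_j=Dr_j+b$ therefore satisfy
$$\sum_j\gamma^{j-t}\Delta_j=W\Big(r_{t+1}+\sum_j\gamma^{j-t}h_j\Big)+\beta-\gamma^{T-t-1}(Wr_T+\beta). \tag{20}$$
By (16) and $\|W\|\le\tau\|D\|$, the vector $Wr_T+\beta$ is polynomially bounded in $T$. Also $\gamma^{T-m}\le e^{-\ln^3T}$ for small $\varrho$. The last term in (20) is thus $O(T^{-10})$.

Let $\Pi$ be the $T\times T$ projection onto the first $m$ coordinates, and let $\Xi=[WA,\,Wa+\beta]$. Collecting (20) for $0\le t<m$ gives
$$\Delta K=\Xi Z\Pi+WH(\Pi+K)+O(T^{-9}). \tag{21}$$
By (16)–(18),
$$\|\Xi V_m^{1/2}\|=\|\Xi Z\Pi\|\lesssim\bar\tau\sqrt\Lambda+\|W\|\sqrt{\bar\tau T}.$$
Since $Z\Pi H^\top=N_m^\top-s^2m[A,0]^\top$, the bound (15) implies
$$\tfrac1m\Xi Z\Pi H^\top=-s^2WAA^\top+O(\zeta^2+\zeta\|W\|).$$

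The autocovariances of $h_t$ vanish beyond lag one, and
$$\mathbf Eh_th_t^\top=(1+s^2)I+s^2AA^\top,\qquad \mathbf Eh_{t+1}h_t^\top=-s^2A.$$
Lemma 1 thus gives
$$\tfrac1mH(\Pi+K)H^\top=(1+s^2)I+s^2AA^\top-\gamma s^2A+O(\zeta).$$
Multiply (21) on the right by $H^\top/m$ and use $W(I-\gamma A)=\gamma D$. The terms containing $AA^\top$ cancel, leaving
$$\tfrac1m\Delta KH^\top=W+\gamma s^2D+O(\zeta^2+\zeta\|W\|). \tag{22}$$
The left side and $D$ are $O(\zeta)$ by (16) and (18). As $\zeta$ is small, $\|W\|\lesssim\zeta$.

Next, $HKZ^\top=\sum_{j<T}(\iota_{j+1}-Aw_j)\psi_j^\top$, where $\psi_j=\sum_tK_{jt}z_t$ depends only on $r_0,\dots,r_{j-1}$. Moreover, $\sum_j\psi_j\psi_j^\top\preceq\tau^2V_T$. Lemma 2 and (14) give $\|HKZ^\top V_T^{-1/2}\|\lesssim\bar\tau\sqrt\Lambda$. With (16), this shows
$$\|HK\Delta^\top\|+\|\Delta K\Delta^\top\|\lesssim\bar\tau\Lambda=T\zeta^2.$$
Expanding (4) and using (22), we obtain
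$$\hat W=(U-\gamma s^2A)+(W+\gamma s^2D)+\gamma s^2\tilde A+O(\zeta^2)=W+U+O(\zeta^2).$$

Finally, (20) at $t=-1$, divided by $\gamma\tau$, reads
$$\Delta\lambda=b+Wa+W\big(H\lambda+r_0/(\gamma\tau)\big)+O(T^{-10}).$$
The bracket is $O(\alpha\zeta)$, and $\alpha\zeta^2=\Lambda/\sqrt T$ absorbs the last term. This completes the proof of (19), simultaneously for all $\tau\in\mathcal T$.

### Step 3: The selected time scale

Define the deterministic quantities
$$p=P_Aa,\qquad \alpha_*=\|p\|+\eta\alpha,\qquad \tau_*=\lceil\sqrt T/\alpha_*\rceil .$$
The resolvent identity gives $\|P_{\tilde A}-P_A\|\lesssim\|D\|$. By (19) at $\tau_0$, we have $\|\hat p-p\|\lesssim\alpha\zeta$. Hence $\hat\tau,\tau_*\in\mathcal T$ and $|\hat\tau-\tau_*|\lesssim1+\zeta\bar\tau$.

For every $\tau\in\mathcal T$,
$$a-p=\eta^{-2}(I-A)(I-A)^\top p,\qquad W_\tau(I-A)=\gamma D-W_\tau A/\tau .$$
Thus $\|W_\tau(a-p)\|\lesssim\alpha\zeta/\sqrt{\bar\tau}$. Set
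$$M_\tau=H\lambda_\tau-U_\tau p,\qquad R=\alpha\zeta(\zeta+\bar\tau^{-1/2}).$$
Then (5) and (19) give $\hat a-a=M_{\hat\tau}+O(R)$.

Since $\partial_\tau\gamma^j=j\gamma^{j-1}/\tau^2$, throughout $[\bar\tau/3,2\bar\tau/\eta]$ we have
$$\|\partial_\tau\lambda_\tau\|\lesssim\bar\tau^{-3/2},\qquad \|\partial_\tau K_\tau\|\le1,\qquad \|\partial_\tau K_\tau\|_F\lesssim\sqrt{T/\bar\tau}.$$
Apply Lemma 1 to $\lambda_\tau-\lambda_{\tau_*}$ and $K_\tau-K_{\tau_*}$ for each $\tau\in\mathcal T$. It gives $\|M_\tau-M_{\tau_*}\|\lesssim\alpha\zeta|\tau-\tau_*|/\bar\tau$. Consequently,
$$\hat a-a=M_{\tau_*}+O(R). \tag{23}$$

### Step 4: Gaussian comparison

Now let $\tau=\tau_*$. The vectors $g_t=f_t+(I-A)w_{t+1}$ are i.i.d. $N(0,\Sigma_A)$, and $h_t=g_t+A(w_{t+1}-w_t)$. In matrix form, $H=G+A\mathcal W\nabla$, where $\mathcal W=[w_0,\dots,w_T]$ and $\nabla\in\mathbb R^{(T+1)\times T}$ is the difference matrix. Hence
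$$HKH^\top-GKG^\top=A\mathcal W\nabla KH^\top+GK\nabla^\top\mathcal W^\top A^\top .$$

Every row and column of $K$ is unimodal with entries in $[0,1]$. Both $\nabla K$ and $\nabla K^\top$ therefore have absolute column sums at most $2$ and absolute row sums at most $2\tau$. Their Frobenius norms are at most $2\sqrt T$, and their spectral norms are at most $2\sqrt\tau$. Also, $\|\nabla\lambda\|\le2/\tau$ and $\mathbf E\,GKG^\top=0$. Lemma 1 gives
$$U=\tfrac1mGKG^\top+O(\sqrt{\Lambda/T}),\qquad H\lambda=G\lambda+O(\sqrt\Lambda/\bar\tau).$$
Substituting in (23),
$$\hat a-a=G\omega+O(R),\qquad \omega=\lambda-\tfrac1mKG^\top p. \tag{24}$$
The weights $\omega_t$ are predictable because $K$ is strictly lower triangular.

Since $\|(I-A)^\top P_A\|\le\eta/2$,
$$p^\top\Sigma_Ap\le\|p\|^2+s^2\eta^2\alpha^2\le\alpha_*(\alpha_*+s^2\eta\alpha).$$
Using (17) and $1/\tau\le\eta$, we get
$$\mathbf E\|\omega\|^2\le\frac1{2\tau-1}+\frac{\tau\,p^\top\Sigma_Ap}{2m}\le\frac{\|p\|+C\eta\alpha}{\sqrt T},$$
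where $C$ does not depend on $\eta$.

The norm $\|\omega\|$ is an $O(T^{-1/2})$-Lipschitz function of standard Gaussians. It therefore lies within a deterministic distance $e=O(\sqrt{\Lambda/T})$ of its mean. Put $\nu=\mathbf E\|\omega\|+e$. For small $\varrho$,
$$0\le\nu^2-\|\omega\|^2\lesssim\zeta/\bar\tau,\qquad \nu^2\le(\|p\|+C\eta\alpha)/\sqrt T .$$
Lemma 3, the bound $\|g_T\|\lesssim\sqrt\Lambda$ and (24) now give
$$\hat a-a=\nu\xi_A+O\big(R+\sqrt{\zeta\Lambda/\bar\tau}\big)=\nu\xi_A+O\big(\varrho^{1/4}\sqrt{\alpha d}\,T^{-1/4}\big).$$
Decreasing $c_\eta$ proves (8). ∎

## Appendix D: Proof of Theorem 1

Choose $\eta$ small in terms of $\varepsilon,s,\sigma_i$, and then choose $c$ small. The hypotheses make $n$ as large as needed and give $d\le2n$.

*Proof of Statement 1).* Apply Proposition 1 with
$$k=\lceil\theta_*n\rceil,\qquad \tau=\frac{\sqrt T}{\sigma_a\sqrt k},\qquad a_0=0,\qquad \sigma=\sigma_a.$$
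Since $k\ge n/3$, the conditions on $\tau$ and $T$ follow from $\varrho\le c$. They imply $\sigma_a^2=T/(\tau^2k)\ge1/(\eta\tau)$. The condition on $a'$ follows from concentration.

Under this prior, an estimator that is PAC on $\|A\|<1$ fails with probability at most $(1+8\eta)\delta$. By (6),
$$\mathbf P\big(\|\xi_k\|>(1+C\eta)\phi\sqrt\tau\big)\le3/4.$$
Concentration of $\|\xi_k\|$ then gives $\phi^2\tau\ge(1-C\eta)\,\mathrm{tr}\,\Sigma_k$. Squaring,
$$T\phi^4\ge(1-C\eta)\sigma_a^2k\big(n+4s^2(n-k)\big)^2\ge(1-C\eta)\kappa\sigma_a^2n^3.$$

*Proof of Statement 2).* Fix $A$. Let $\theta$ be the fraction of singular values of $I-A$ that are at most $\sqrt\eta$. All these singular values are at most $2$, so
$$\mathrm{tr}\,P_A^2\le n(\theta+\eta^2),\qquad \mathrm{tr}\,\Sigma_A\le n\big(1+4s^2(1-\theta)+s^2\eta\big).$$
Apply Proposition 2 conditionally on $a$. Outside an additional event of probability at most $3e^{-\eta^2n/C}\le\delta/2$,
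$$\|a\|\le\alpha,\qquad \|P_Aa\|\le\sigma_a\sqrt n\,(\sqrt\theta+2\eta),\qquad \|\xi_A\|\le\sqrt{\mathrm{tr}\,\Sigma_A}+\eta\sqrt n .$$
By (8), with probability at least $1-\delta$,
$$T\|\hat a-a\|^4\le\sigma_a^2n^3\Big(\theta\big(1+4s^2(1-\theta)\big)^2+C\eta\Big)\le(1+C\eta)\kappa\sigma_a^2n^3.\qquad∎$$

## Appendix E: Proof of Theorem 2

Again choose $\eta$ small and then $c$ small.

*Proof of Statement 1).* Apply Proposition 1 with $k=1$, $\tau=\sqrt T/\alpha$, $\sigma^2=1/(\eta\tau)$ and $a_0=((1-\eta)\alpha,0,\dots,0)^\top$. By (10), $\|a-a_0\|\le\eta\alpha$ except with probability $8\eta\delta$. This gives both $\|a\|\le\alpha$ and the required condition on $a'$.

A PAC estimator therefore fails with probability at most $(1+16\eta)\delta$ under the prior. By (6) and Lemma 4,
$$(1+C\eta)\phi\sqrt\tau\ge q\big((1+C\eta)\delta\big)\ge(1-C\eta)q(\delta).$$
Hence $T\phi^4\ge(1-C\eta)\alpha^2q(\delta)^4$.

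*Proof of Statement 2).* Put $\delta'=\delta(1-1/T)$. Lemma 4 gives $q(\delta')\le(1+\eta)q(\delta)$.

Suppose first that $I-A$ has a singular value at most $\sqrt\eta$. The ordered eigenvalues of $\Sigma_A$ are then at most $1+s^2\eta$ times those of $\Sigma_1$. Thus $\|\xi_A\|\le(1+C\eta)q(\delta)$ with probability at least $1-\delta'$, while $\|P_Aa\|\le\alpha$.

Otherwise, $\|P_Aa\|\le\eta\alpha$, and $\|\xi_A\|\le Cq(\delta)$ with probability at least $1-\delta'$.

In both cases, (8) and Lemma 4 give
$$T^{1/4}\|\hat a-a\|\le(1+C\eta)\sqrt\alpha\,q(\delta)$$
with probability at least $1-\delta$. ∎
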